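# Exact conditions for horizon-independent convergence of system-level best-response dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when the system-level best-response dynamics (SLS-BRD) of Neto, Mulas and Corona converges geometrically, with constants independent of the horizon and of the constraints. We consider linear-quadratic games, under stabilisability, detectability and joint controllability assumptions, whose closed-loop responses are finite or square-summable and obey private convex and shared affine constraints. Such convergence holds if and only if the plant has no eigenvalue on the unit circle and a two-frequency matrix inequality is feasible with one Zames–Falb multiplier per player. The criterion admits unstable plants, for which the earlier contraction test is shown to fail at all long horizons. An active shared inequality can make the SLS-BRD cycle under arbitrarily weak coupling. For a variant with a joint projection, we characterise uniform convergence under all convex shared constraints by a numerical radius.

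## I. Introduction

When self-interested agents operate a common plant, a natural way to reach an equilibrium is for each to redesign its controller repeatedly against the latest designs of the others. Neto, Mulas and Corona [1] made this procedure tractable for constrained linear-quadratic games. In their SLS-BRD, policies are represented by closed-loop responses, as in System Level Synthesis [2], and each player moves part of the way towards its best response. Their convergence result [1, Theorem 4 and Corollary 3.1] gives a geometric rate when an explicit coupling constant $L$ is less than one. It is proved at a fixed horizon, for full-row-rank actuator constraints, without structural or shared constraints, and with an inactive terminal constraint.

Related work gives other sufficient conditions or changes the algorithm. The same authors later used forward-backward splitting with a coordinator, under strong monotonicity [3]. Parise and Ozdaglar [4] study best responses through variational inequalities. Ghosh [5] proves exponential convergence of continuous-time best responses in strongly monotone games with bilinear interactions, and characterises non-convergence in the merely monotone case. Relaxation methods [6], [7] enforce shared constraints jointly, and Latafat, Tatarenko and Bemporad [8] add correction steps that cover monotone games. To our knowledge, no necessary and sufficient condition is available for the constrained SLS-BRD at a given learning rate, nor a rate that survives long horizons on unstable plants.

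In this work, we obtain both by treating the learning process as a feedback loop around the players' projections. We use the multipliers of O'Shea and of Zames and Falb [9], which were applied to optimisation in [10] and to gradient methods for games in [11]. Our converse follows the idea of Kharitenko and Scherer [12] that a multiplier test becomes exact when the loop is replicated; see also the duality bounds in [13]. Without replication, such tests can be conservative [14]. Here the horizon supplies the copies, through a time-shift device familiar from the S-procedure [15], and the obstructions are realised by private polytopes. Our contributions are:

1. A convergence theorem at any fixed horizon, for private convex and shared affine constraints. Its hypothesis is strictly weaker than $L<1$ (Theorem 1).
2. A necessary and sufficient condition for geometric convergence that is uniform over these constraints and over all horizons, for finite or square-summable responses (Theorem 2).
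3. A counterexample with an active terminal constraint, and an exact criterion for the jointly projected iteration under arbitrary convex shared constraints (Proposition 2 and Theorem 3).

Section II describes the game and Section III states the results. Section IV gives examples and Section V concludes. The longer proofs are in the Supplementary Material, after the references.

### A. Notation

The players are $p\in\mathcal P=\{1,\dots,N_P\}$, with $N_P\ge2$. The unit circle is $\mathbb T$, and $\operatorname{He}X=(X+X^*)/2$. Real Hilbert spaces are complexified when needed, with inner products conjugate-linear in the first argument. The projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$.

A *weight* is an operator $W=\operatorname{diag}(\omega_pI)$ with all $\omega_p>0$. It defines $\langle e,e'\rangle_W=\sum_p\omega_p\langle e^p,e'^p\rangle$ and a corresponding projection $\Pi^W_{\mathcal S}$.

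## II. System-level games and best-response dynamics

The plant is $x_{t+1}=Ax_t+\sum_pB^pu^p_t+w_t$, with $x_t\in\mathbb R^{N_x}$ and white noise of covariance $\Sigma\succ0$. A *response* $\Phi=(\Phi_x,\Phi_u^1,\dots,\Phi_u^{N_P})$ satisfies

$$\Phi_{x,1}=I,\qquad \Phi_{x,n+1}=A\Phi_{x,n}+\sum_qB^q\Phi^q_{u,n}.\tag{1}$$

Player $p$ chooses $\Phi_u^p$ to minimise

$$J^p(\Phi)=\frac12\sum_n\Big\|\Big(C^p\Phi_{x,n}+\sum_qD^{pq}\Phi^q_{u,n}\Big)\Sigma^{1/2}\Big\|_F^2.$$

Two treatments of the horizon appear in [1].

- In the *full model* of horizon $N\le\infty$, (1) holds at every lag. The response vanishes for $n\ge N$ if $N$ is finite, and is square-summable if $N=\infty$.
- In the *truncated model* of horizon $N<\infty$, only lags $n\le N$ are kept, $\Phi_{u,N}=0$, and $\Phi_{x,N}$ is free. The terminal constraint $\|\Phi_{x,N}\|_F^2\le\gamma$ may be added. The convergence analysis of [1] assumes that it is inactive.

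**Assumption 1.** For all $p,q\in\mathcal P$:

- (a) $(A,B^p)$ is stabilisable and $(C^p,A)$ is detectable;
- (b) $D^{pp}$ has full column rank and $(C^p)^{\mathsf T}D^{pq}=0$;
- (c) the full model has a finitely supported response.

Parts (a) and (b) are from [1]. Part (c) holds if $(A,[B^1\cdots B^{N_P}])$ is controllable, and is used only to prove necessity.

Let $\mathcal C$ be a nonempty closed convex set of feasible responses. The best response $BR^p(\Phi_u^{-p})$ minimises $J^p$ over $\mathcal C$ with the rivals' responses $\Phi_u^{-p}$ fixed. An *equilibrium* is a feasible response at which all players best respond. It yields a generalised feedback Nash equilibrium in the sense of [1, Theorem 3]. For a learning rate $\eta\in(0,1]$ and $\Phi_0\in\mathcal C$, the SLS-BRD is

$$\Phi^p_{u,k+1}=(1-\eta)\Phi^p_{u,k}+\eta\,BR^p(\Phi^{-p}_{u,k}),\qquad p\in\mathcal P,\tag{2}$$

where $k$ counts updates.

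**Definition 1.** The set $\mathcal C$ is *private-affine* if

$$\mathcal C=\{\Phi\in\mathcal A:\Phi_u^p\in\mathcal C^p\text{ for all }p\},$$

with $\mathcal A$ closed and affine and each $\mathcal C^p$ closed and convex. It is *private* if $\mathcal A$ consists of all responses.

This class includes robust actuator constraints for any bounded noise set, with no rank condition. It also includes the delay and sparsity constraints of [1], on both $\Phi_x$ and $\Phi_u$.

### A. Best responses as projections

A *deviation* of player $p$ is a pair of matrix sequences $e^p=(\xi,v)$ satisfying

$$\xi_1=0,\qquad \xi_{n+1}=A\xi_n+B^pv_n,$$

under the same horizon convention as the responses. Let $\mathcal V^p$ be the space of these deviations and $\mathcal V=\bigoplus_p\mathcal V^p$. For $e\in\mathcal V$, the response $\Phi+e$ is obtained by adding $v^p$ to $\Phi_u^p$ and $\sum_p\xi^p$ to $\Phi_x$.

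Put $Y^{pq}e^q=((C^p\xi^q_n+D^{pq}v^q_n)\Sigma^{1/2})_n$. Define an inner product and a block operator $H=[H^{pq}]$ by

$$\langle e^p,e'^p\rangle=\langle Y^{pp}e^p,Y^{pp}e'^p\rangle_{\ell_2},\qquad \langle e^p,H^{pq}e'^q\rangle=\langle Y^{pp}e^p,Y^{pq}e'^q\rangle_{\ell_2}.$$

Then $H=I+M$, where $M$ has zero diagonal blocks.

The norm $\|e^p\|$ is equivalent to the $\ell_2$ norm of $(\xi,v)$, uniformly in $N$. Indeed, it controls $C^p\xi$ and $v$ by Assumption 1(b). It then controls $\xi$, because $\xi_{n+1}=(A+ZC^p)\xi_n-ZC^p\xi_n+B^pv_n$ and $A+ZC^p$ can be chosen stable. Hence $\mathcal V$ is a Hilbert space, and $\|M\|\le h$ for some $h$ independent of $N$.

Fix a base response $\Phi^\circ\in\mathcal C$. The players' own gradients at $\Phi^\circ+s$ form the vector $Hs+f$, where $f$ is their value at $\Phi^\circ$.

**Lemma 1.** *Let $\mathcal C$ be private-affine, $\mathcal S^p=\{e^p\in\mathcal V^p:\Phi^\circ+e^p\in\mathcal C\}$, and $\mathcal S=\prod_p\mathcal S^p$. If $\Phi_0=\Phi^\circ+s_0$ with $s_0\in\mathcal S$, then (2) stays feasible and $\Phi_k=\Phi^\circ+s_k$, where*

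$$b_k=\Pi_{\mathcal S}(-Ms_k-f),\qquad s_{k+1}=(1-\eta)s_k+\eta b_k.\tag{3}$$

*Proof.* If $s\in\mathcal S$, each $s^q$ is parallel to $\mathcal A$ and respects $\mathcal C^q$, so $\Phi^\circ+s\in\mathcal C$. Two responses with the same $\Phi_u^{-p}$ differ by an element of $\mathcal V^p$. The feasible alternatives of player $p$ are therefore $\Phi^\circ+(y,s^{-p})$ with $y\in\mathcal S^p$. Their cost is $\frac12\|y+(Ms+f)^p\|^2$ plus a constant. ∎

One may always take $\Phi^\circ=\Phi_0$. The fixed points of (3) are exactly the equilibria in $\Phi^\circ+\mathcal S$.

## III. Convergence of the system-level best-response dynamics

### A. Convergence at a fixed horizon

A *multiplier* is a Laurent polynomial

$$m(\zeta)=a+\sum_{1\le|j|\le d}c_j(1-\zeta^j),\qquad a,c_j\ge0,$$

of any finite degree $d$. Its *size* is $a+2\sum_jc_j$. The averaging step in (3) has transfer function

$$\psi(\zeta)=\frac{\eta}{\zeta-1+\eta}=\sum_{l\ge1}\eta(1-\eta)^{l-1}\zeta^{-l}.$$

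**Theorem 1.** *Consider either model at any horizon. Suppose that multipliers $m_p$, of size at most $\bar m$, and a number $\kappa>0$ satisfy*

$$\operatorname{Re}\sum_pm_p(\zeta)\big\langle e^p,\,e^p+\psi(\zeta)(Me)^p\big\rangle\ge\kappa\|e\|^2\tag{4}$$

*for all $\zeta\in\mathbb T$ and all complex $e\in\mathcal V$. Then, for every private-affine $\mathcal C$, the iteration (3) has a unique fixed point $s^\star$, and*

$$\|s_k-s^\star\|^2\le\Gamma(1-1/\Gamma)^k\|s_0-s^\star\|^2,\qquad \Gamma=\frac{(1+\bar m\|M\|/\kappa)^2}{\eta}.$$

A useful choice is $m_p(\zeta)=\omega_p(1-(1-\eta)\zeta^{-1})$. The left side of (4) then equals

$$\|e\|_W^2-\operatorname{Re}\big(\zeta^{-1}\langle e,(I-\eta H)e\rangle_W\big).$$

Thus (4) holds whenever $I-\eta H$ has weighted numerical radius less than one. In this case a more explicit estimate is available, and it does not require a product set.

**Lemma 2.** *Suppose that $|\langle e,(I-\eta H)e\rangle_W|\le r\|e\|_W^2$ for all complex $e$, where $r<1$. For any nonempty closed convex $\mathcal S\subseteq\mathcal V$, the iteration*

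$$b_k=\Pi^W_{\mathcal S}(-Ms_k-f),\qquad s_{k+1}=(1-\eta)s_k+\eta b_k\tag{5}$$

*has a unique fixed point $s^\star$. For every $\rho\in(r,1)$ with $\rho^2\ge1-\eta$,*

$$\|s_k-s^\star\|_W\le\Big(1+\frac{\eta\|M\|_W}{(\rho-1+\eta)\sqrt{1-r/\rho}}\Big)\rho^k\|s_0-s^\star\|_W.$$

We now compare with [1]. In the truncated model, let $\mathbf H^{pq}$ be the matrix of the form $\langle e^p,H^{pq}e^q\rangle$ in the Euclidean coordinates $v\Sigma^{1/2}$. Let $\mathbf H^{p,-p}$ be the row of off-diagonal blocks. The constant of [1, Theorem 4] is

$$L^2=\sum_pL_p^2,\qquad L_p=\sigma_{\max}(\mathbf H^{p,-p})/\sigma_p,\qquad \sigma_p=\sigma_{\min}(\mathbf H^{pp}).$$

**Proposition 1.** *In the truncated model:*

- *(a) If $L<1$, then (4) is feasible for every $\eta\in(0,1]$. With $\omega_p=1/\sigma_p$, both (3) and (5) contract $\|\cdot\|_W$ by the factor $1-\eta+\eta L$.*
- *(b) If $A$ has an eigenvalue of modulus at least one, then $\liminf_{N\to\infty}L^2\ge N_P(N_P-1)\ge2$.*

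*Proof.* The Euclidean norm of $v^q\Sigma^{1/2}$ is at most $\|e^q\|/\sqrt{\sigma_q}$. Hence $|\langle e'^p,(Me)^p\rangle|\le\sqrt{\sigma_p}L_p\|e'^p\|\,\|e^{-p}\|_W$, that is,

$$\omega_p\|(Me)^p\|^2\le L_p^2\|e^{-p}\|_W^2.\tag{6}$$

Summing gives $\|M\|_W\le L$, and so $\|I-\eta H\|_W\le1-\eta+\eta L$. Since projections are nonexpansive, (a) follows.

For (b), take a corresponding eigenvector $\xi$, possibly complex. By stabilisability, it lies in every player's reachable subspace. In one fixed column, let each player steer from zero to $\xi$ in $N_x$ steps and then apply no input.

Detectability gives $\|e^p\|\to\infty$ as $N\to\infty$. The sequences $Y^{pq}e^q$ and $Y^{pp}e^p$ agree after lag $N_x$, so $(Me)^p-(N_P-1)e^p$ stays bounded. With $t_p=\omega_p\|e^p\|^2/\|e\|_W^2$, (6) gives

$$L^2\ge(N_P-1-o(1))^2\sum_p\frac{t_p}{1-t_p}.$$

Since $\sum_pt_p=1$, Jensen's inequality bounds the last sum below by $N_P/(N_P-1)$. ∎

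No fixed choice of control penalties therefore makes $L<1$ at long horizons on an unstable plant.

### B. An exact condition for all horizons

**Definition 2.** An iteration *converges uniformly* over a class of constraints if there are $c<\infty$ and a *rate* $\rho\in(0,1)$ with the following property. In the full model, for every $N\le\infty$, every $\mathcal C$ in the class and every $\Phi_0\in\mathcal C$, there is an equilibrium $\Phi^\star$ such that

$$\|\Phi_{u,k}-\Phi_u^\star\|_{\ell_2}\le c\rho^k\|\Phi_{u,0}-\Phi_u^\star\|_{\ell_2},\qquad k\ge0.$$

The limit may depend on $\Phi_0$. When $A$ has no eigenvalue on $\mathbb T$, define for $z,\zeta\in\mathbb T$

$$P^{pq}(z)=C^p(zI-A)^{-1}B^q+D^{pq},\qquad \hat H(z)=\big[P^{pp}(z)^*P^{pq}(z)\big]_{p,q},$$

$$\hat G(z,\zeta)=\hat H_d(z)+\psi(\zeta)\big(\hat H(z)-\hat H_d(z)\big),$$

where $\hat H_d\succ0$ is the block-diagonal part of $\hat H$. Our main result is the following.

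**Theorem 2.** *Under Assumption 1, for each $\eta\in(0,1]$ the following are equivalent.*

- *(a) The SLS-BRD converges uniformly over private-affine constraints.*
- *(b) It converges uniformly when only finite horizons and private polytopes are admitted.*
- *(c) The matrix $A$ has no eigenvalue on $\mathbb T$, and there are multipliers $m_1,\dots,m_{N_P}$ such that*

$$\operatorname{He}\big[\operatorname{diag}(m_p(\zeta)I)\,\hat G(z,\zeta)\big]\succ0\qquad\text{for all }z,\zeta\in\mathbb T.\tag{7}$$

Some features of this criterion deserve comment.

- The variable $z$ is the frequency of the plant, and $\zeta$ is that of the learning process. The matrix in (7) has one row per control input, whatever the horizon.
- At each degree, (7) is linear in the multiplier coefficients. We give no bound on the degree needed.
- Eigenvalues outside the unit circle are allowed. An eigenvalue on the circle rules out uniform convergence for every cost and learning rate.
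- Necessity concerns the worst case over constraints, including polytopes that couple different lags. A particular constraint set may behave better.

For a weight $W$, put

$$r_W=\max_{z\in\mathbb T}\ \max_{v\ne0}\left|1-\eta\,\frac{v^*W\hat H(z)v}{v^*W\hat H_d(z)v}\right|.\tag{8}$$

**Corollary 2.1.** *Suppose that $A$ has no eigenvalue on $\mathbb T$. The following statements concern uniform convergence over private-affine constraints.*

- *(a) It holds if $r_W<1$ for some weight, with any rate $\rho\in(r_W,1)$ such that $\rho^2\ge1-\eta$.*
- *(b) It holds for some $\eta$ if and only if some weight satisfies $\operatorname{He}(W\hat H)\succ0$ on $\mathbb T$. It then holds for all sufficiently small $\eta$.*
- *(c) If some weight makes $W\hat H$ Hermitian on $\mathbb T$, it holds if and only if all eigenvalues of $\hat H_d(z)^{-1}\hat H(z)$ lie in $(0,2/\eta)$ for all $z\in\mathbb T$.*
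- *(d) If $(C^p)^{\mathsf T}C^p=\alpha_pQ$ with $\alpha_p>0$, and $D^{pq}=0$ for $q\ne p$, it holds for every $\eta\le2/N_P$.*

*Proof.* (a) By Parseval's identity, Lemma 2 applies at every horizon with $r=r_W$. For product sets, (5) is (3). The norm on $\mathcal V$ is uniformly equivalent to that of Definition 2; see (11) below.

(b) At $\zeta=1$, (7) gives the condition with $\omega_p=m_p(1)$, and its diagonal blocks force $\omega_p>0$. Conversely, the quotients in (8) then form a compact subset of the open right half-plane. Thus $r_W<1$ for small $\eta$.

(c) Sufficiency follows from (a). For necessity, the diagonal blocks of (7) are positive definite, so (7) persists when $\psi$ is replaced by $t\psi$, $t\in[0,1]$. Hence

$$(1-\eta)I-t\eta(\hat H_d^{-1}\hat H-I)$$

has no eigenvalue on $\mathbb T$ for any such $t$. Its eigenvalues lie inside $\mathbb T$ at $t=0$, and by continuity also at $t=1$. The eigenvalues of $\hat H_d^{-1}\hat H$ are real, which gives the claim.

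(d) Take $\omega_p=1/\alpha_p$ and $\xi^p=(zI-A)^{-1}B^pv^p$. The quotient in (8) is

$$\frac{\|Q^{1/2}\sum_p\xi^p\|^2+\sum_p\|D^{pp}v^p\|^2/\alpha_p}{\sum_p\|Q^{1/2}\xi^p\|^2+\sum_p\|D^{pp}v^p\|^2/\alpha_p}\in(0,N_P).\tag{9}$$

Compactness gives $r_W<1$. ∎

The condition in (b) is a frequency-domain form of Rosen's diagonal strict concavity [16]. Its sufficiency for small steps parallels the continuous-time result of [5]. Theorem 2 shows that it is also necessary for uniform convergence, and determines which learning rates work.

### C. Shared inequality constraints

Weak coupling does not protect the SLS-BRD against an active shared inequality, even if the terminal constraint of [1] is the only constraint present.

**Proposition 2.** *Let $\eta\in(0,\frac12]$, $\gamma\in(0,1)$ and $\varepsilon>0$. There is a two-player game satisfying Assumption 1 whose truncated model, with $N=2$, has $L<\varepsilon$ and the following property. Under the sole constraint $\|\Phi_{x,N}\|_F^2\le\gamma$, the SLS-BRD has a feasible nonconstant periodic orbit.*

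*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $A=0$, $\Sigma=I$, $C^p=0$, $B^1=\tau I$ and $B^2=I$. Let the stage costs be

$$\tfrac12|u^1+(a/\tau)u^2|^2,\qquad \tfrac12|u^2+b\tau u^1|^2,$$

with $a,b\in\mathbb C$ and $\tau>0$. Then $L^2=|a|^2/\tau^2+\tau^2|b|^2$.

Set the second columns of both strategies to zero, a property that best responses preserve. Let $s^p\in\mathbb C$ be the first column of $B^p\Phi^p_{u,1}$. The players minimise $|s^1+as^2|^2$ and $|s^2+bs^1|^2$, subject to $|s^1+s^2|^2\le\gamma$.

For small $\theta>0$, put

$$\chi=1+\frac{e^{i\theta}-1}{\eta},\qquad \varphi=-\arcsin\Big(\frac{3(1-\eta)}{4\eta}\tan\frac\theta2\Big),\qquad (s^1,s^2)=R(2e^{i\varphi},-1).$$

Define $y_1=\chi s^1+s^2$ and $y_2=s^1+\chi s^2$. Then

$$|y_1|^2-|y_2|^2=R^2\big(3(|\chi|^2-1)+8\operatorname{Im}\chi\,\sin\varphi\big)=0.$$

Choose $R>0$ so that $|y_1|^2=\gamma$. The profile $s$ is feasible, because $y_1+y_2=(1+\chi)(s^1+s^2)$ and $|1+\chi|^2=4+(1-2\eta)|\chi-1|^2\ge4$.

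Now set $a=1-2y_1/s^2$ and $b=1-2y_2/s^1$. In terms of the resulting terminal state $y$, player $p$ minimises $|y-2y_p|$ over $|y|\le|y_p|$. The minimiser is $y_p$, so the best response is $\chi s^p$. The update sends $s$ to $e^{i\theta}s$, and rotation invariance gives $s_k=e^{ik\theta}s$.

As $\theta\to0$, we have $a\to3$ and $b\to0$. Choose $\tau$ large, and then choose $\theta=2\pi/j$ for a large integer $j$. ∎

Convergence can be restored by enforcing the constraints jointly. For any closed convex $\mathcal C$, the *projected SLS-BRD* is (5) with

$$\Phi^\circ=\Phi_0,\qquad s_0=0,\qquad \mathcal S=\{s\in\mathcal V:\Phi_0+s\in\mathcal C\}.$$

The players announce their best responses in $\mathcal V^p$, and a coordinator projects them onto $\mathcal S$. This is the relaxation method of [6], restricted to $\Phi_0+\mathcal V$. Its iterates are feasible. Its fixed points are equilibria, because $\mathcal S$ contains every feasible unilateral alternative. By Proposition 1(a), it converges in the example above for $\omega_p=1/\sigma_p$.

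**Theorem 3.** *Under Assumption 1, fix $\eta\in(0,1]$ and a weight $W$. The projected SLS-BRD converges uniformly over all closed convex constraints if and only if $A$ has no eigenvalue on $\mathbb T$ and $r_W<1$. In that case, every $\rho\in(r_W,1)$ with $\rho^2\ge1-\eta$ is a rate, and no $\rho<r_W$ is a rate.*

In particular, the infimum of the rates is exactly $r_W$ whenever $1-\eta\le r_W^2<1$.

## IV. Examples

### A. The unstable chain network

The first example of [1] has three players, a common state cost, private actuator constraints and sparsity constraints. The eigenvalues of its plant are

$$1+0.4\,i\cos(j\pi/15),\qquad j=1,\dots,14,$$

all of which lie outside $\mathbb T$. Proposition 1 gives $\liminf_NL\ge\sqrt6$.

In the full model, Corollary 2.1(d) nevertheless gives uniform convergence for all positive control penalties and every $\eta\le2/3$. This includes the value $\eta=1/2$ used in [1].

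The simulations in [1] use the truncated model. There, (9) also holds with $\ell_2$ norms of deviations. Since $\mathcal V$ is finite-dimensional, Lemma 2 gives geometric convergence at each horizon, including the sparsity constraints, provided the terminal inequality is inactive.

### B. The criterion is neither a norm test nor a spectral test

Take two players with two inputs each, $A=0$, $C^p=0$, $D^{pp}=I$ and $\eta=1$. For $\theta\ge0$, let

$$D^{12}=\theta\operatorname{diag}(1,\tfrac12),\qquad D^{21}=\theta\operatorname{diag}(1,-2).$$

Then $L=\sqrt5\,\theta$. With $t=\sqrt{\omega_1/\omega_2}$,

$$r_W=\frac\theta2\max\{t+1/t,\ t/2+2/t\}\ge\frac{3\theta}{2\sqrt2}.$$

The test of [1] thus stops at $\theta\approx0.447$. Every weighted norm or numerical-radius test stops by $\theta\approx0.943$.

For $\zeta=e^{i\varphi}$, choose instead $m_2=1$ and

$$m_1=1+\tfrac34(1-\zeta^2)+\tfrac34(1-\zeta^{-2})=1+3\sin^2\varphi.$$

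Condition (7) splits into two $2\times2$ blocks and becomes

$$\theta^2(9\sin^4\varphi+4m_1\cos^2\varphi)<4m_1,\qquad \theta^2(\tfrac94\cos^4\varphi+4m_1\sin^2\varphi)<4m_1.$$

Both brackets are at most $4m_1$, so uniform convergence holds for all $\theta<1$. For $\theta\ge1$, the first block violates the condition of Corollary 2.1(b). The exact threshold is therefore $\theta=1$.

Now take $D^{12}=\operatorname{diag}(\theta,0)$ and $D^{21}=\operatorname{diag}(0,\theta)$. Then $\hat H-I$ is nilpotent, so $I-\eta\hat H$ has spectral radius $1-\eta$ for every $\theta$. However, Corollary 2.1(b) requires both $4\omega_2>\theta^2\omega_1$ and $4\omega_1>\theta^2\omega_2$. For $\theta\ge2$, no learning rate gives uniform convergence under constraints.

## V. Concluding remarks

For finite or square-summable responses under private convex and shared affine constraints, uniform geometric convergence of the SLS-BRD is characterised by a frequency-domain condition. At a fixed horizon, the corresponding operator inequality contains the contraction test of [1]. Shared inequalities behave differently: the original iteration can cycle for arbitrarily small $L$, while the projected iteration has an exact numerical-radius criterion.

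We have not characterised the unprojected iteration under active shared inequalities, as in the market example of [1]. Our results also concern only the sequence of policies, and do not address the plant's transient while these policies are being switched.

## Supplementary Material: Proofs

We use the following theorem of Lions and Stampacchia [17]. Let $B$ be a bounded operator on a real Hilbert space with $\langle e,Be\rangle\ge\mu\|e\|^2$ for some $\mu>0$. For any vector $g$ and any nonempty closed convex set $\mathcal S$, exactly one $s\in\mathcal S$ satisfies $\langle Bs+g,y-s\rangle\ge0$ for all $y\in\mathcal S$.

### A. Proof of Theorem 1

Write $a_p,c_{p,j}$ for the coefficients of $m_p$, and let $d$ bound the degrees. At $\zeta=1$, (4) says that $\operatorname{diag}(a_pI)H$ is coercive, and it forces $a_p>0$. Since $\mathcal S$ is a product, the fixed points of (3) are the solutions of the variational inequality for $\operatorname{diag}(a_pI)(Hs+f)$. There is therefore exactly one, $s^\star$.

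Put

$$x_k=s_k-s^\star,\quad y_k=b_k-s^\star,\quad n_k=-Ms_k-f-b_k,\quad n^\star=-Hs^\star-f.$$

The vectors $n_k^p$ and $n^{\star p}$ are outward normals to $\mathcal S^p$ at $b_k^p$ and $s^{\star p}$. Hence $\phi_p(y)=-\langle n^{\star p},y\rangle$ is nonnegative on $\mathcal S^p-s^{\star p}$. For $g_k=n^\star-n_k=y_k+Mx_k$, normality also gives

$$\langle g_k^p,y_k^p-y\rangle\le\phi_p(y)-\phi_p(y_k^p),\qquad y\in\mathcal S^p-s^{\star p}.\tag{10}$$

Fix $K\ge d$. Let $\bar y_k=y_k$ for $0\le k\le K$, and $\bar y_k=0$ for all other integers. Define

$$t_k^p=a_p\bar y_k^p+\sum_jc_{p,j}(\bar y_k^p-\bar y_{k-j}^p),\qquad \bar g_k=\bar y_k+M\sum_{l\ge1}\eta(1-\eta)^{l-1}\bar y_{k-l}.$$

Apply (10) with $y=0$ and with $y=\bar y^p_{k-j}$. Since $\sum_{k=0}^K\phi_p(\bar y^p_{k-j})\le\sum_{k=0}^K\phi_p(y_k^p)$, we obtain

$$\sum_{k=0}^K\langle t_k,g_k\rangle\le0.$$

Under the transform $\sum_k\bar y_k\zeta^{-k}$, the sequence $t^p$ is obtained by multiplication by $\overline{m_p(\zeta)}$, and $\bar g$ by multiplication by $I+\psi(\zeta)M$. Parseval's identity and (4) give $\kappa\|\bar y\|_{\ell_2}^2\le\sum_k\langle t_k,\bar g_k\rangle$.

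Now $\bar g_k=0$ for $k<0$, and $\bar g_k=g_k-(1-\eta)^kMx_0$ for $0\le k\le K$. Also $\|t\|_{\ell_2}\le\bar m\|\bar y\|_{\ell_2}$ and $\sum_{k\ge0}(1-\eta)^{2k}\le1/\eta$. Consequently,

$$\kappa\|\bar y\|_{\ell_2}^2\le\frac{\bar m\|M\|}{\sqrt\eta}\|x_0\|\,\|\bar y\|_{\ell_2}+R_K,\qquad R_K=\sum_{k=K+1}^{K+d}\langle t_k,\bar g_k\rangle.$$

Suppose first that $\mathcal S$ is bounded. Then $|R_K|\le C\max_{K-d\le k\le K}\|y_k\|$, with $C$ independent of $K$. In particular $R_K$ is bounded, so the last inequality gives $y\in\ell_2$. It follows that $R_K\to0$, and hence

$$\|y\|_{\ell_2}\le\frac{\bar m\|M\|}{\kappa\sqrt\eta}\|x_0\|.$$

The averaging recursion gives $\|x\|_{\ell_2}\le\|y\|_{\ell_2}+\|x_0\|/\sqrt\eta$. Thus $\sum_k\|x_k\|^2\le\Gamma\|x_0\|^2$.

If $\mathcal S$ is unbounded, intersect each $\mathcal S^p$ with a ball containing $s^{\star p},s_0^p,b_0^p,\dots,b_K^p$. This changes neither the fixed point nor the first $K$ updates. The bounded case gives the same bound on $\sum_{k\le K}\|x_k\|^2$, and we let $K\to\infty$.

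Finally, restart the iteration at step $k$. The tails $U_k=\sum_{j\ge k}\|x_j\|^2$ satisfy $U_k\le\Gamma(U_k-U_{k+1})$. Therefore $\|x_k\|^2\le U_k\le(1-1/\Gamma)^k\Gamma\|x_0\|^2$. ∎

### B. Proof of Lemma 2

All inner products in this proof are weighted. The hypothesis gives $\langle e,He\rangle\ge(1-r)\|e\|^2/\eta$ for real $e$, so the fixed point exists and is unique.

Define $x_k,y_k,n_k,n^\star$ as above. Put $T=I-\eta H$ and $E_k=\langle n_k,y_k\rangle\ge0$. Substitution in (5) gives

$$n_{k+1}+y_{k+1}=(1-\eta)n_k+\eta n^\star+Ty_k.$$

By normality, $\langle n_k,y_{k+1}\rangle\le E_k$ and $\langle n^\star,y_{k+1}\rangle\le0$. Hence

$$E_{k+1}+\|y_{k+1}\|^2\le(1-\eta)E_k+\langle Ty_k,y_{k+1}\rangle.$$

Let $u_k=\rho^{-k}y_k$. Parseval's identity gives $\sum_{k<K}\langle Tu_k,u_{k+1}\rangle\le r\sum_{k\le K}\|u_k\|^2$. Multiply the preceding display by $\rho^{-2k-2}$ and sum over $k<K$. Since $\rho^2\ge1-\eta$,

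$$(1-r/\rho)\sum_{k\le K}\|u_k\|^2\le E_0+\|y_0\|^2=\langle n^\star-Mx_0,y_0\rangle\le\|M\|^2\|x_0\|^2.$$

The last step uses $\|y_0\|\le\|Mx_0\|$. Thus $\|y_k\|\le\rho^k\|M\|\,\|x_0\|/\sqrt{1-r/\rho}$. Inserting this bound into

$$x_k=(1-\eta)^kx_0+\sum_{l=1}^k\eta(1-\eta)^{l-1}y_{k-l}$$

and using $\rho>1-\eta$ proves the lemma. ∎

### C. Proof of Theorem 2

For the converse we fix a finitely supported response $\Phi^\circ$. A deviation profile is *late* if it is finitely supported and starts after the support of $\Phi^\circ$. For a late $e$, we have $\langle e^p,f^p\rangle=0$ for every $p$. Horizons are always taken large enough to contain the deviations being used.

**Lemma 3.**

- *(a) For any integers $\nu,N_0\ge1$, there is a real-linear map $\iota$, acting player by player, from $\nu$-tuples of complex deviation profiles of horizon $N_0$ to real late profiles, such that*
$$\langle\iota(e)^p,H^{pq}\iota(e')^q\rangle=\sum_{i=1}^{\nu}\operatorname{Re}\langle e_i^p,H^{pq}e_i'^q\rangle\qquad\text{for all }p,q.$$
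- *(b) Let $z\in\mathbb T$, and let complex vectors satisfy $z\xi^p=A\xi^p+B^pv^p$ for all $p$. There are finitely supported complex deviation profiles $e_R$ such that, as $R\to\infty$,*
$$\langle e_R^p,H^{pq}e_R^q\rangle\to(C^p\xi^p+D^{pp}v^p)^*(C^p\xi^q+D^{pq}v^q).$$
*One can take $e_R^p=0$ whenever $(\xi^p,v^p)=0$.*

*Proof.* (a) A common time shift preserves all these products, and deviations supported in disjoint intervals have zero products. Shift the $2\nu$ real and imaginary parts into disjoint intervals after the support of $\Phi^\circ$, and add them.

(b) Modulo the reachable subspace of $(A,B^p)$, we have $A\xi^p=z\xi^p$. The induced matrix on this quotient is stable, so $\xi^p$ is reachable.

Let each player steer from zero to $\xi^p$ in $N_x$ steps, follow $(z^n\xi^p,z^nv^p)$ for $R$ steps, and return to zero in $N_x$ steps. The two steering phases can be chosen bounded independently of $R$. Multiply these vector sequences by $R^{-1/2}a^{\mathsf T}$, where $a$ is real and $a^{\mathsf T}\Sigma a=1$. The middle phase contributes the stated limit, and the steering phases contribute $O(1/R)$. ∎

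**(c) implies (a).** Extend a deviation by zero to nonpositive lags. Its recursion then holds on all of $\mathbb Z$, so $\hat\xi^p(z)=(zI-A)^{-1}B^p\hat v^p(z)$ almost everywhere on $\mathbb T$. With $V^p=\hat v^p\Sigma^{1/2}$,

$$\langle e^p,H^{pq}e^q\rangle=\int_{\mathbb T}\operatorname{tr}\big(V^{p*}\hat H^{pq}V^q\big)\frac{|dz|}{2\pi}.\tag{11}$$

In particular, $\|e\|$ and $\|v\|_{\ell_2}$ are equivalent uniformly in $N$.

By compactness, the matrix in (7) dominates $\kappa\hat H_d(z)$ for some $\kappa>0$. Then (11) gives (4) at every horizon, with the same multipliers and the same $\kappa$. Theorem 1 and $\|M\|\le h$ give (a).

**(a) implies (b)** by restriction.

**(b) implies (c).** Let $\rho$ be a rate in (b). Any polytopes $\mathcal S^p\ni0$ of late deviations arise in Lemma 1 from private polytopes, obtained by translating their input components by $\Phi_u^{\circ p}$.

*Step 1: Excluding slow directions.* Choose $\varepsilon\in(0,1)$ with $1-\eta\varepsilon>\rho$. We claim that no real late $e\ne0$ satisfies

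$$\langle e^p,(He)^p\rangle\le\varepsilon\|e^p\|^2\qquad\text{for all }p.\tag{12}$$

Suppose that one does. For each $p$ with $e^p\ne0$, add to $e^p$ a shifted and scaled copy of itself, in a new interval used by no other player. Give this copy the squared norm

$$\frac{\varepsilon\|e^p\|^2-\langle e^p,(He)^p\rangle}{1-\varepsilon}\ge0.$$

The resulting profile, again denoted $e$, satisfies (12) with equality for every $p$.

Take the segments $\mathcal S^p=[0,e^p]$. For $t\in[0,1]$, the best response to $te$ is $(1-\varepsilon)te$. The orbit from $e$ is therefore $(1-\eta\varepsilon)^ke$, which contradicts the rate $\rho$ in any norm.

It follows that zero is the only equilibrium for late polytopes $\mathcal S^p\ni0$. Indeed, testing optimality against zero shows that any equilibrium $s$ has $\langle s^p,(Hs)^p\rangle\le0$ for all $p$.

*Step 2: Excluding eigenvalues on $\mathbb T$.* Suppose that $A\xi=z\xi$ with $z\in\mathbb T$ and $\xi\ne0$. Apply Lemma 3(b) to $(\xi,0)$ for player 1, $(-\xi,0)$ for player 2, and zero for the others. For $p=1,2$, detectability gives $\|e_R^p\|^2\to\|C^p\xi\|^2>0$, while $\langle e_R^p,(He_R)^p\rangle\to0$. For large $R$, the profile $\iota(e_R)$ satisfies (12), a contradiction.

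The norm equivalence following (11) is now available. By (b) and Step 1, there is one integer $K\ge1$ such that every orbit $(s'_k)$ of (3), for all late polytopes containing zero, satisfies

$$\|s'_K\|\le\tfrac12\|s'_0\|.\tag{13}$$

*Step 3: Separation.* Suppose that (7) is infeasible, and fix $d>K$. For $z,\zeta\in\mathbb T$ and a unit vector $v$, put $g_p=v^{p*}(\hat G(z,\zeta)v)^p$. Consider the real vector with entries

$$\operatorname{Re}g_p,\qquad \operatorname{Re}\big[(1-\zeta^j)g_p\big],\qquad p\in\mathcal P,\quad1\le|j|\le d.$$

The convex hull of all these vectors is compact. If it missed the nonpositive orthant, a linear functional with nonnegative coefficients would be strictly positive on it. Those coefficients would define multipliers satisfying (7).

The hull therefore meets the orthant. Absorbing the convex weights into the vectors, we obtain finitely many triples $(z_i,\zeta_i,v_i)$, with $\sum_i\|v_i\|^2=1$, whose values $g_{p,i}$ satisfy

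$$\sum_i\operatorname{Re}g_{p,i}\le0,\qquad \sum_i\operatorname{Re}\big[(1-\zeta_i^j)g_{p,i}\big]\le0\quad(|j|\le d).\tag{14}$$

Moreover, $\sum_i|g_{p,i}|\le\bar G:=\max_{\mathbb T^2}\|\hat G\|$.

*Step 4: Constructing a slow orbit.* Apply Lemma 3(b) to each $(z_i,v_i)$, with $\xi_i^p=(z_iI-A)^{-1}B^pv_i^p$, and call the resulting profiles $e_i$. Define

$$b_k=\iota\big((\zeta_i^ke_i)_i\big),\qquad s_k=\iota\big((\psi(\zeta_i)\zeta_i^ke_i)_i\big),\qquad n_k=-Ms_k-f-b_k.$$

Then $s_{k+1}=(1-\eta)s_k+\eta b_k$, and $\|s_k\|=\|s_0\|$ for all $k$. Since $|\psi|\ge\eta/2$ and $\hat H^{pp}\succeq(D^{pp})^{\mathsf T}D^{pp}$, for large $R$ we have

$$\|s_0\|\ge\frac\eta4\min_p\sigma_{\min}(D^{pp}).\tag{15}$$

Take the polytopes

$$\mathcal S^p=\operatorname{conv}\{0,s_0^p,b_0^p,\dots,b_K^p\}.$$

For $0\le j,k\le K$, Lemma 3 gives the following limits as $R\to\infty$:

$$\begin{aligned}
\langle-b_k^p,n_k^p\rangle&\to\sum_i\operatorname{Re}g_{p,i},\\
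\langle b_j^p-b_k^p,n_k^p\rangle&\to\sum_i\operatorname{Re}\big[(1-\zeta_i^{k-j})g_{p,i}\big],\\
\langle s_0^p-b_k^p,n_k^p\rangle&\to\sum_{l\ge1}\eta(1-\eta)^{l-1}\sum_i\operatorname{Re}\big[(1-\zeta_i^{k+l})g_{p,i}\big].
\end{aligned}$$

By (14), the first two limits are nonpositive and the third is at most $2\bar G(1-\eta)^{d-K}$. Given $\delta>0$, choose first $d$ and then $R$ large enough that (15) holds and

$$\langle y-b_k^p,n_k^p\rangle\le\delta\qquad\text{for all }p,\ y\in\mathcal S^p,\ 0\le k\le K.$$

The true best response to $s_k$ is $\pi^p=\Pi_{\mathcal S^p}(b_k^p+n_k^p)$. Since $b_k^p\in\mathcal S^p$, the projection inequality yields

$$\|\pi^p-b_k^p\|^2\le\langle\pi^p-b_k^p,n_k^p\rangle\le\delta.$$

The update map in (3) is $(1+h)$-Lipschitz on $\mathcal V$. The true orbit from the feasible point $s'_0=s_0$ therefore satisfies

$$\|s'_K-s_K\|\le K(1+h)^K\sqrt{N_P\delta}.$$

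Here $K$, $h$ and the bound (15) are independent of $\delta$, and $\|s_K\|=\|s_0\|$. For small $\delta$, this contradicts (13). Hence (7) is feasible. ∎

### D. Proof of Theorem 3

Suppose that $A$ has no eigenvalue on $\mathbb T$ and $r_W<1$. By (11), Lemma 2 applies at every horizon with $r=r_W$. The uniform norm equivalence then gives uniform convergence at the stated rates.

Conversely, suppose that convergence is uniform with rate $\rho$. On private constraints, the projected iteration coincides with the SLS-BRD. By Theorem 2, $A$ has no eigenvalue on $\mathbb T$.

For a nonzero finitely supported complex profile $e$, put

$$\lambda(e)=\frac{\langle e,(I-\eta H)e\rangle_W}{\|e\|_W^2}.$$

Take the plane $\mathcal C=\{\Phi^\circ+\iota(te):t\in\mathbb C\}$. By Lemma 3(a), the projected iteration acts on it as $t\mapsto\lambda(e)t$. Hence $|\lambda(e)|\le\rho$ whenever $\lambda(e)\ne1$.

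The set of all values $\lambda(e)$ is an increasing union of numerical ranges, so it is convex by the Toeplitz–Hausdorff theorem. It contains $1-\eta$, the value for any profile supported on one player. It cannot contain $1$, since it would then contain a real number in $(\rho,1)$. Thus $|\lambda(e)|\le\rho$ for all $e$.

By Lemma 3(b), every complex number whose modulus is taken in (8) is a limit of values $\lambda(e)$. Therefore $r_W\le\rho<1$. ∎
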